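# A Complete Asymptotic Expansion of the Maximum Information Gain for Spectral Mixture Kernels with Cauchy Components

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum information gain $\gamma(T)$ controls the standard regret bounds of Bayesian optimization. For Cauchy spectral mixture kernels in dimension $d$, Zhang, Zhao, He and Hua gave the bound $\mathcal O(T^{(d^2+d)/(d^2+d+1)}\log T)$ and left Cauchy–Gaussian mixtures open. In this work, we determine $\gamma(T)$ to all orders in $1/\log T$. We consider the unit cube, a fixed dimension and noise level, and a fixed finite Cauchy–Gaussian mixture with at least one Cauchy component, where each Cauchy density is a product of univariate ones. With $N$ an explicit multiple of $\sqrt T$, we prove the asymptotic expansion

$$\gamma(T)\sim\frac{\pi N(\log N)^{d-1}}{2(d-1)!}\Big(1+\frac{a_1}{\log N}+\frac{a_2}{\log^2N}+\cdots\Big)$$

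and give a formula for $a_1$. For $d\ge2$, uniform random sampling attains the first two terms and misses the third by an explicit positive amount. We also determine how optimal designs first deviate from uniformity. The expansion extends to the composite kernel for categorical and continuous variables.

**Keywords:** Bayesian Optimization, Spectral Mixture Kernel, Information Gain, Optimal Design

## 1 Introduction

Bayesian optimization (BO) selects expensive experiments with the help of a Gaussian process (GP) surrogate. Since the work of Srinivas et al. [1], its guarantees have usually been expressed through the maximum information gain $\gamma(T)$, the most that $T$ noisy evaluations can reveal about the objective. Evaluating this quantity involves both a spectral problem and an optimization over all designs.

Spectral mixture kernels build the surrogate from a mixture model for its spectral density. Wilson and Adams [2] introduced the Gaussian spectral mixture (GSM). Zhang et al. [3] added the Cauchy spectral mixture (CSM) and the hybrid CSM+GSM. Their Theorem 3 bounds $\gamma(T)$ by $\mathcal O(T^{(d^2+d)/(d^2+d+1)}\log T)$ for CSM and by $\mathcal O(\log^{d+1}T)$ for GSM. For the hybrid, they suggest an eventual transition to logarithmic growth. A later version of that work [4] states the bound $\mathcal O(T^{(d+1)/(d+2)}\log^{2d-1}T)$ for the hybrid.

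The general theory has also advanced. Vakili et al. [5] obtained bounds from eigenvalue decay, assuming bounded eigenfunctions. More recently, Janz et al. [6] found the order of $\gamma(T)$ in three regimes of radial spectral decay, including Gaussian decay. For $d\ge2$, however, a product of Cauchy densities decays like $\|s\|^{-2}$ along the axes and like $\|s\|^{-2d}$ along the diagonals, so it belongs to none of these regimes. These results also leave multiplicative constants undetermined.

Here, we prove a complete asymptotic expansion of $\gamma(T)$ on the cube for every fixed CSM or CSM+GSM kernel with product Cauchy components. The leading term is an explicit multiple of $\sqrt T\log^{d-1}T$. In every dimension, the first $d$ terms determine $\gamma(T)$ up to $o(\sqrt T)$. Furthermore, for $d\ge2$ we show that optimizing the design first improves on uniform sampling in the third term, and we compute that improvement.

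## 2 Results

### 2.1 Kernel and notation

Let $k=k_{\rm c}+k_{\rm g}$, where

$$k_{\rm c}(\tau)=\sum_{q=1}^{Q_c}w_q\exp\Big(-2\pi\sum_{p=1}^d\gamma_q^{(p)}|\tau_p|\Big)\cos(2\pi\tau^\top\mathbf x_{0q}),\qquad 
k_{\rm g}(\tau)=\sum_{q=1}^{Q_g}w_q^g\,e^{-2\pi^2\tau^\top\Sigma_q\tau}\cos(2\pi\tau^\top\mu_q).\tag{1}$$

We assume $Q_c\ge1$, $Q_g\ge0$, positive weights and scales, and $\Sigma_q\succ0$. The product kernel in Eq. (9) of [3] has this form, because a product of cosines is an average of cosines. Section 3.2 comments on the convention.

For a design $A$ of $T$ points in $\mathcal X$, with Gram matrix $K_A$ and noise variance $\sigma^2>0$, define

$$\mathcal I(A)=\tfrac12\log\det(I+\sigma^{-2}K_A),\qquad\gamma(T)=\sup_{|A|=T}\mathcal I(A).$$

Unless stated otherwise, $\mathcal X=[0,1]^d$. The kernel, $d$ and $\sigma$ are fixed as $T\to\infty$. Set

$$\kappa=\sum_{q=1}^{Q_c}w_q\prod_{p=1}^d\frac{4\gamma_q^{(p)}}{\pi},\qquad N=\frac{\sqrt{\kappa T}}{\sigma},\qquad u=\log N,\qquad \Lambda=\frac{\pi Nu^{d-1}}{2(d-1)!}.\tag{2}$$

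Let $\omega_q$ be the $q$th summand of $\kappa$ divided by $\kappa$. The *marginal kernel* of coordinate $p$ is

$$g_p(t)=\sum_q\omega_q\,\frac{\pi}{4\gamma_q^{(p)}}\,e^{-2\pi\gamma_q^{(p)}|t|}\cos\big(2\pi x_{0q}^{(p)}t\big).$$

Let $\lambda_{pj}$ and $\varphi_{pj}$ be its eigenvalues and orthonormal eigenfunctions on $L^2[0,1]$, and define

$$\eta_p(x)=\lim_{z\downarrow1}\Big(\sum_j\lambda_{pj}^{z/2}|\varphi_{pj}(x)|^2-\frac1{z-1}\Big),\qquad \eta(\mathbf x)=\sum_{p=1}^d\eta_p(x_p).\tag{3}$$

By Lemma 7, the limit exists in $L^2$ and equals $-\log(2\sin\pi x)$ plus a continuous function on $[0,1]$. Below, unspecified integrals, variances and covariances refer to Lebesgue measure on the cube.

### 2.2 Information gain

All proofs are given in Appendix C.

**Theorem 1** *For the kernel (1) on $[0,1]^d$, there are real numbers $a_1,a_2,\dots$ such that, for every integer $L\ge1$,*

$$\gamma(T)=\Lambda\Big(1+\sum_{l=1}^{L-1}\frac{a_l}{u^l}+\mathcal O(u^{-L})\Big).$$

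*The coefficients do not depend on $\sigma$ or on the Gaussian components, and*

$$a_1=(d-1)\Big(\int\eta-1\Big).$$

### 2.3 Uniform and optimal designs

**Theorem 2** *In the setting of Theorem 1, the following hold.*

*a) Let $A$ consist of $T$ independent uniform points. There are $\varepsilon>0$ and real numbers $b_l$, with $b_l=0$ for $l\ge d$, such that*

$$\mathbb E\,\mathcal I(A)=\Lambda\Big(1+\sum_{l=1}^{d-1}\frac{b_l}{u^l}\Big)+\mathcal O(T^{1/2-\varepsilon}).$$

*b) We have $a_1=b_1$ and $a_2-b_2=\frac12(d-1)^2\operatorname{Var}\eta$. The last quantity is strictly positive for $d\ge2$.*

*c) Let $A_T$ be designs with $\mathcal I(A_T)\ge\gamma(T)-o(\Lambda/u^2)$. For every Lipschitz function $\phi$,*

$$\frac1T\sum_{\mathbf x\in A_T}\phi(\mathbf x)=\int\phi+\frac{2(d-1)}{u}\operatorname{Cov}(\phi,\eta)+o(1/u).$$

For example, when $d=2$ the two theorems give

$$\gamma(T)=\frac{\pi N}{2}\Big(\log N+\int\eta-1+\frac{\operatorname{Var}\eta}{2\log N}+\mathcal O(\log^{-2}N)\Big).$$

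### 2.4 Mixed search spaces and general domains

Let $\mathcal H$ be a product of $d_h$ finite sets, and let $k_h(\mathbf h,\mathbf h')=\exp(d_h^{-1}\sum_i\ell_i\delta(h_i,h_i'))$ with $\ell_i\ge0$. The composite kernel of [3] is $\lambda kk_h+(1-\lambda)(k_h+k)$, where $\lambda\in[0,1]$. Let $\theta_m$ be the nonzero eigenvalues of the matrix $|\mathcal H|^{-1}[\lambda k_h(\mathbf h,\mathbf h')+1-\lambda]$. Put $\rho=\sum_m\sqrt{\theta_m}$ and $r_m=\sqrt{\theta_m}/\rho$.

**Proposition 3** *For the composite kernel on $\mathcal H\times[0,1]^d$, an expansion of the form in Theorem 1 holds with $N$ replaced by $\rho N$. Its first coefficient is $(d-1)\big(\int\eta-1+\sum_mr_m\log r_m\big)$.*

**Proposition 4** *For the kernel (1) on a compact set $\mathcal X\subset\mathbb R^d$ whose boundary has measure zero, $\gamma(T)=\big(\sqrt{\operatorname{vol}\mathcal X}+o(1)\big)\Lambda$.*

### 2.5 Regret bound

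**Proposition 5** *Let $k$ be as in (1) with $k(0)\le1$, let $f\sim\mathcal{GP}(0,k)$, and let $\mathcal D\subset[0,1]^d$ be finite. Run GP-UCB on $\mathcal D$ with $\beta_t=2\log(|\mathcal D|t^2\pi^2/6\delta)$, under independent $\mathcal N(0,\sigma^2)$ noise. With probability at least $1-\delta$, its cumulative regret is*

$$\mathcal O\Big(T^{3/4}(\log T)^{(d-1)/2}\sqrt{\log(|\mathcal D|T/\delta)}\Big),$$

*with a constant independent of $\mathcal D$ and $\delta$.*

The exponent in Proposition 4 of [3] is $\frac{2d^2+2d+1}{2(d^2+d+1)}$, which tends to one as $d$ grows. We do not claim that $3/4$ is the optimal regret exponent.

## 3 Discussion

### 3.1 Role of the mixture parameters

The leading term depends on the mixture only through $\kappa$, and hence not on the frequencies $\mathbf x_{0q}$. The second term requires only the $d$ marginal kernels. Gaussian components affect no coefficient, so the transition to logarithmic growth suggested in [3] does not occur for a fixed hybrid kernel.

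In the weak sense of Theorem 2c, optimal designs have density $1+2(d-1)(\eta-\int\eta)/u$. For $d\ge2$ this correction grows logarithmically near each face of the cube.

### 3.2 Scope

We use the product Cauchy density from which [3] derives its kernel. Accordingly, we read the notation $|\tau^\top\gamma_q|$ of that paper, in which $\gamma_q$ is a diagonal matrix, as an $\ell_1$ norm. Appendix E.2 of [3] computes instead with a radial Cauchy density. For $d\ge2$ that density defines a different kernel, Matérn-$\frac12$, whose information gain has order $T^{d/(d+1)}$ by [6].

We prove nothing new for pure GSM kernels. Our error constants may depend on $d$, $\sigma$ and the hyperparameters, and we do not assert that the series converges.

## 4 Conclusion

For a fixed spectral mixture with product Cauchy components on the cube, the maximum information gain has an expansion to every order in $1/\log T$. Its first two terms, and the first advantage of optimal over uniform sampling, are determined by $\kappa$ and one-dimensional spectral data.

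## 5 Method Overview

### 5.1 Design measures

We replace designs by probability measures, on which the information gain is concave. Since the kernel is stationary, smoothing a measure cannot decrease its information gain. This reduces the problem to step densities on a grid of mesh $1/n$, with relative error $\mathcal O(n^{-1/2})$.

### 5.2 Polynomial model

In a cosine basis on the grid cells, a step density is diagonal and each one-dimensional kernel factor is nearly diagonal at high frequencies. After truncation, a Mellin transform expresses the normalized information gain as a polynomial in $1/u$, up to a small error. Its coefficients and their gradients grow only like powers of $\log n$.

### 5.3 Optimization

The optimal value of the model is holomorphic in $1/u$ on a disc of radius $c/\log n$. The approximation error decays polynomially in $n$, whereas this radius shrinks only logarithmically. This forces every Taylor coefficient to converge as $n\to\infty$.

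## Appendix A Primer on Log-Determinants

### A.1 Operator inequalities

We use the following standard facts about positive trace-class operators. For matrices see [7]; the general case follows by approximation.

- The function $\ell(X)=\log\det(I+X)$ is increasing, concave and subadditive, and $\ell(cX)\le c\,\ell(X)$ for $c\ge1$.
- For $s\in[\frac12,1]$, the maps $X\mapsto X^s$ and $X\mapsto X(I+X)^{-1}$ are operator monotone.
- For such $s$, $\operatorname{tr}(X+Y)^s\le\operatorname{tr}X^s+\operatorname{tr}Y^s$ and $\ell(X)\le2\operatorname{tr}X^s$.

### A.2 Design measures

Let $\xi_{\mathbf x}$ be the feature map of $k_{\rm c}/\kappa$ on $\mathbb R^d$. For a finite positive measure $\mu$ with compact support, set

$$\mathcal K_\mu=\int\xi_{\mathbf x}\otimes\xi_{\mathbf x}\,d\mu,\qquad F(\mu)=\ell(N^2\mathcal K_\mu).$$

Here $N\ge e$ may be any real number, with $u$ and $\Lambda$ given by (2). The function $F$ is concave, increasing and translation invariant in $\mu$. It also increases with the kernel in the positive semidefinite order.

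We identify a bounded density $\nu$ on the cube with its measure and with its multiplication operator. Then $F(\nu)=\ell(N^2K^{1/2}\nu K^{1/2})=\ell(N^2\nu^{1/2}K\nu^{1/2})$, where $K$ is the integral operator of $k_{\rm c}/\kappa$ on complex $L^2([0,1]^d)$.

A stationary kernel whose spectral measure integrates $e^{c\|s\|^2}$ for some $c>0$ has information gain $\mathcal O(\log^{d+1}T)$ on the cube [6, Corollary 3 and Propositions 14–15]. This applies to $k_{\rm g}$. Subadditivity therefore gives

$$\mathcal I(A)=\tfrac12F(\mu_A)+\mathcal O(\log^{d+1}T)\tag{A1}$$

uniformly in $A$, where $\mu_A$ is the empirical probability measure of $A$.

## Appendix B Related Work

### B.1 Spectra of tensor products

Leading eigenvalue asymptotics for tensor products and their sums were developed by Karol', Nazarov and Nikitin [8]. They already suggest the order $\sqrt T\log^{d-1}T$, and an upper bound of that order is the elementary part of our argument (Lemma 8). Fill and Torcaso [9] obtained full expansions for integrated Brownian sheets under Lebesgue measure. Our Mellin transform step follows their method. The additional difficulties here are that a mixture is a sum of noncommuting tensor products, and that the underlying measure is optimized and varies with $T$.

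### B.2 Optimal design

Relaxing designs to measures, certifying optimality by a constant gradient, and averaging over symmetries are classical techniques [10, 11]. The upper bound on expected information gain by a Fredholm determinant appears in Seeger et al. [12].

## Appendix C Technical Proofs

Positive constants $c,C$ may change between lines. They never depend on $N$ or on the grid size $n$.

### C.1 One-dimensional factors

Split each cosine in (1) into two exponentials, each with half the weight, and relabel. Then

$$K=\sum_q\omega_q\bigotimes_{p=1}^dG_{qp},\qquad\sum_q\omega_q=1,$$

where $G_{qp}$ acts on $L^2[0,1]$ with kernel $g(x-y)$, and $g(t)=\frac{\pi^2}{2a}e^{-a|t|+\mathrm ibt}$ for some $a>0$ and real $b$. The operator of $g_p$ is $G_p=\sum_q\omega_qG_{qp}$.

Divide $[0,1]$ into equal intervals $U_1,\dots,U_n$. Let $e_{ij}$, $j\ge0$, be the orthonormal cosine basis of $U_i$, with frequencies $\pi nj$. Write $\langle j\rangle=\max(j,1)$ and define, in this basis,

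$$S=\operatorname{diag}\big((n\langle j\rangle)^{-1}\big),\qquad D=\operatorname{diag}\big(\langle j\rangle^{-1/4}\big).$$

Let $P$ project onto the indices $j\le M:=n^{16d+8}$, and put $\widetilde G=PGP+(I-P)S^2$.

**Lemma 6** *Let $G$ be one of the operators $G_{qp}$ or $G_p$.*

*a) For $n=1$, $\;S^2(I+CD)^{-1}\preceq G\preceq S^2(I+CD)$.*

*b) For every $n$ there is $W\succeq0$ with $\pm(G-\widetilde G)\preceq W$ and $\operatorname{tr}W^s\le Cn^{-2d}$ for all $s\in[\frac12,1]$.*

*Proof* The kernel of $G$ satisfies $g''=-\pi^2\delta_0+\chi$, where $\chi$ is bounded and has bounded variation. Define a Hermitian matrix $E$ by $G=S(I+E)S$.

For $j\ge1$ we have $e_{ij}=s_{ij}'/(\pi nj)$, where the $s_{ij}$ are the orthonormal sines, which vanish at the endpoints of $U_i$. Their primitives are bounded by $C/(\sqrt n\,j)$. Hence

$$|\langle s_{ij},f\rangle|\le\frac{C}{\sqrt n\,j}\big(\|f\|_\infty+\operatorname{TV}(f)\big).\tag{C1}$$

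We bound the entries of $E$ in three cases.

- For $j,j'\ge1$, integration by parts gives $E_{ij,i'j'}=-\pi^{-2}\langle s_{ij},\chi*s_{i'j'}\rangle$. By (C1) and Bessel's inequality, this part of row $(i,j)$ has norm at most $C/j$.
- The first two derivatives of $Ge_{i'0}$ are bounded by $C\sqrt n$. One integration by parts and (C1) give $|E_{ij,i'0}|\le Cn/j$ for $j\ge1$.
- Boundedness of $g$ gives $|E_{i0,i'0}|\le Cn$.

Together these yield

$$\sum_{i',j'}|E_{ij,i'j'}|^2\le Cn^3\langle j\rangle^{-2}.\tag{C2}$$

a) By (C2), $D^{-1}E$ is Hilbert–Schmidt. Thus $E^2\preceq CD^2$, and taking square roots gives $\pm E\preceq CD$. This proves the upper bound.

The Fourier transform of $g$ is at least $c/(1+s^2)$. So $\langle f,Gf\rangle$ dominates a multiple of the squared $H^{-1}(\mathbb R)$ norm of $f$ extended by zero. Functions in $H^1[0,1]$ extend boundedly to $H^1(\mathbb R)$, so duality gives $G\succeq cS^2$, that is, $I+E\succeq cI$. Consequently,

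$$(I+E)^{-1}=I-E+E(I+E)^{-1}E\preceq I+CD.$$

b) Put $E'=E-PEP$. Its nonzero entries have $\max(j,j')>M$. By (C2) and Hermitian symmetry,

$$\|D^{-1}E'\|_{\rm HS}^2\le Cn^4\sum_{j>M}j^{-3/2}\le Cn^4M^{-1/2}.$$

As before, $\pm E'\preceq Cn^2M^{-1/4}D$. Since $G-\widetilde G=SE'S$, we can take $W=CM^{-1/4}\operatorname{diag}(\langle j\rangle^{-9/4})$. Then $\operatorname{tr}W^s\le CnM^{-1/8}=Cn^{-2d}$. □

**Lemma 7** *The limit (3) exists in $L^2[0,1]$, and $\eta_p(x)+\log(2\sin\pi x)$ has a continuous version on $[0,1]$.*

*Proof* Take $n=1$, write $e_j=e_{1j}$, and let $z\in[1,2]$. Lemma 6a and operator monotonicity give $\pm(G_p^{z/2}-S^z)\preceq CSD$. Hence

$$G_p^{z/2}-S^z=(SD)^{1/2}Y_z(SD)^{1/2},\qquad\|Y_z\|\le C.$$

The matrix entries of $Y_z$ are continuous in $z$, so $Y_z$ is weakly continuous. The map $x\mapsto(\langle j\rangle^{-5/8}e_j(x))_j$ is continuous into $\ell^2$. Therefore $G_p^{z/2}-S^z$ has a kernel that is jointly continuous in $(z,x,y)$.

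For $z>1$, the kernel of $S^z$ is continuous, with diagonal $1+\zeta(z)+\sum_{j\ge1}j^{-z}\cos(2\pi jx)$. By Mercer's theorem, the sum in (3) is the diagonal of $G_p^{z/2}$. Finally, as $z\downarrow1$, the difference $\zeta(z)-(z-1)^{-1}$ converges, and the cosine series tends to $-\log(2\sin\pi x)$ in $L^2$. □

### C.2 Sampling and smoothing

Let $R=N^2K(I+N^2K)^{-1}$. Its kernel is continuous, and $R(\mathbf x,\mathbf x)=N^2\langle\xi_{\mathbf x},(I+N^2\mathcal K_1)^{-1}\xi_{\mathbf x}\rangle$, where $1$ denotes the uniform density.

**Lemma 8** *We have $R(\mathbf x,\mathbf x)\le C\Lambda$, and $F(\mu)\le C\Lambda$ for every probability measure $\mu$ on the cube. If $A$ consists of $T$ independent points from a probability density $\nu\ge\frac12$, and $N$ is as in (2), then*

$$0\le F(\nu)-\mathbb EF(\mu_A)\le Cu^{2d-1}.$$

*Proof* Lemma 6a gives $K\preceq C(S^2)^{\otimes d}$ with $n=1$. For $t\ge1$, at most $Ct\log^{d-1}(2t)$ multi-indices satisfy $\prod_p\langle j_p\rangle\le t$. Since the cosines are uniformly bounded, operator monotonicity and dyadic summation give

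$$R(\mathbf x,\mathbf x)+F(1)\le C\sum_{\mathbf j}\log\Big(1+\frac{CN^2}{\prod_p\langle j_p\rangle^2}\Big)\le C\Lambda.$$

By concavity, $F(\mu)\le F(1)+\int R(\mathbf x,\mathbf x)\,d\mu\le C\Lambda$.

Now let $\Gamma=I+N^2\mathcal K_\nu$ and $X=N^2\Gamma^{-1/2}(\mathcal K_{\mu_A}-\mathcal K_\nu)\Gamma^{-1/2}$. Then $F(\mu_A)-F(\nu)=\operatorname{tr}\log(I+X)$. The operator $X$ is a centered average of $T$ independent rank-one operators, each of norm at most $2R(\mathbf x,\mathbf x)$. Thus

$$\mathbb E\operatorname{tr}X=0,\qquad\mathbb E\operatorname{tr}X^2\le C\Lambda^2/T\le Cu^{2d-2}.$$

Moreover, $I+X\succeq\Gamma^{-1}\succeq cN^{-2}I$. For $1+x\ge cN^{-2}$ we have $x-Cux^2\le\log(1+x)\le x$. Applying this to the eigenvalues of $X$ proves the claim. □

A *step function* will mean a function that is constant on each of the $n^d$ grid cells $\Delta_{\mathbf i}=U_{i_1}\times\dots\times U_{i_d}$.

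**Lemma 9** *Let $n\ge4$ and let $\mu$ be a probability measure on the cube. There is a step probability density $\nu$, independent of $N$, such that $F(\mu)\le(1+Cn^{-1/2})F(\nu)$ and $|\int\phi\,d\mu-\int\phi\nu|\le C_\phi n^{-1/2}$ for every Lipschitz $\phi$.*

*Proof* Put $\epsilon=n^{-1/2}$, and let $\mu_1$ be the image of $\mu$ under $\mathbf x\mapsto(1-\epsilon)\mathbf x$. Replacing $\mu$ by $\mu_1$ amounts to multiplying all Cauchy locations and scales by $1-\epsilon$. The logarithm of a Cauchy density is locally Lipschitz in these parameters, uniformly in its argument. Comparing spectral densities gives $k_{\rm c}\preceq(1+C\epsilon)k_{\rm c}((1-\epsilon)\,\cdot)$, so $F(\mu)\le(1+C\epsilon)F(\mu_1)$.

Let $\mu_2$ be the convolution of $\mu_1$ with the uniform law on $[0,\epsilon]^d$. It is supported in the cube. Concavity and translation invariance give $F(\mu_2)\ge F(\mu_1)$.

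On a cell $\Delta$, the density of $\mu_2$ is at most $\nu_0:=\epsilon^{-d}\mu_1(\Delta-[0,\epsilon]^d)$. An axis-parallel cube of side $\epsilon$ meets at most $(n\epsilon+2)^d$ cells, so $1\le\int\nu_0\le(1+2\epsilon)^d$. With $\nu=\nu_0/\int\nu_0$, we obtain $F(\mu_2)\le F(\nu_0)\le(1+C\epsilon)F(\nu)$.

The first two operations move mass by a distance $\mathcal O(\epsilon)$, and the last changes the measure by $\mathcal O(\epsilon)$ in total variation. This proves the claim about $\phi$. □

### C.3 Polynomial model

Define

$$\widetilde K=\sum_q\omega_q\bigotimes_p\widetilde G_{qp},\qquad\widetilde F(\nu)=\ell(N^2\widetilde K^{1/2}\nu\widetilde K^{1/2}).$$

Let $\Omega$ be the polydisc of complex step functions with $\|\nu-1\|_\infty<\frac12$. We write $\partial_{\mathbf i}$ for the derivative with respect to the value on $\Delta_{\mathbf i}$. The $L^2$ gradient $\nabla$ is the step function with values $n^d\partial_{\mathbf i}$.

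**Lemma 10** *For each $n\ge4$ there are holomorphic functions $\Pi_l$ on $\Omega$, independent of $N$, real at real points, and zero for $l\ge d$, with the following properties. Put $\Pi(t,\nu)=\sum_lt^l\Pi_l(\nu)$, and let $u\ge C_0\log n$ for a sufficiently large constant $C_0$.*

*a) $|F(\nu)-\widetilde F(\nu)|\le Cn^{-d}\Lambda$ for all step functions $0\le\nu\le n^d$.*

*b) $\widetilde F$ extends holomorphically to $\Omega$, where $|\widetilde F(\nu)/(2\Lambda)-\Pi(1/u,\nu)|\le Cn^{-d-1}$.*

*c) If $\|\nu-1\|_\infty\le\frac14$, then $|\Pi_l(\nu)|+\|\nabla\Pi_l(\nu)\|_\infty\le C\log^ln$.*

*d) $\Pi_0(\nu)=\int\sqrt\nu$. There are step functions $\eta^{(n)}\to\eta$ in $L^2$ such that*

$$\Pi_1(1)=(d-1)\Big(\int\eta^{(n)}-1\Big),\qquad\nabla\Pi_1(1)=\frac{d-1}2\,\eta^{(n)}.$$

*Proof* a) Replace the tensor factors one at a time. By Lemma 6b, $\pm(K-\widetilde K)\preceq\mathcal W$, where $\mathcal W$ is a sum of boundedly many tensor products. Each product has one factor $W$, and its other factors are of the form $G_{qp}$ or $\widetilde G_{qp}$.

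Take $s=(1+1/u)/2$, so that $N^{2s}=eN$. Lemma 6 gives $\operatorname{tr}G_{qp}^s\le Cu$ and $\operatorname{tr}\widetilde G_{qp}^s\le Cu$. By subadditivity,

$$|F(\nu)-\widetilde F(\nu)|\le n^d\ell(N^2\mathcal W)\le2en^dN\operatorname{tr}\mathcal W^s\le Cn^{-d}Nu^{d-1}.$$

b) Multiplication by $\nu$ is diagonal in the tensor cosine basis, and $\widetilde K$ splits into finite blocks. A block is specified by the set $J$ of coordinates lying in the range of $P$, together with indices $i_p$ and $j_p>M$ for each $p\notin J$. On this block, $\widetilde K^{1/2}\nu\widetilde K^{1/2}$ equals $B_{J,\mathbf i}\prod_{p\notin J}(nj_p)^{-2}$, where

$$B_{J,\mathbf i}=K_J^{1/2}\nu^{(\mathbf i)}K_J^{1/2},\qquad K_J=\sum_q\omega_q\bigotimes_{p\in J}PG_{qp}P.$$

Here $\nu^{(\mathbf i)}$ is the slice of $\nu$ with $\mathbf i=(i_p)_{p\notin J}$ fixed, and $K_\emptyset=1$.

Each $K_J$ is positive definite, has bounded norm, and has size at most $n^C$. For $\nu\in\Omega$, the numerical range shows that the eigenvalues of $B_{J,\mathbf i}$ are nonzero, bounded, and have arguments in $[-\pi/6,\pi/6]$. Summing traces of principal logarithms over the blocks defines the holomorphic extension of $\widetilde F$.

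We use the Mellin formula

$$\log(1+y^2)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=3/2}\frac{\pi y^z}{z\sin(\pi z/2)}\,dz,\qquad|\arg y|<\pi/2.$$

With $\zeta_M(z)=\zeta(z)-\sum_{j=1}^Mj^{-z}$, absolute convergence gives

$$\widetilde F(\nu)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=3/2}\frac{\pi N^zZ(z,\nu)}{z\sin(\pi z/2)}\,dz,\qquad Z(z,\nu)=\sum_{J,\mathbf i}\big(n^{-z}\zeta_M(z)\big)^{d-|J|}\operatorname{tr}B_{J,\mathbf i}^{z/2}.\tag{C3}$$

For $\frac12\le\operatorname{Re}z\le\frac32$ and $|z-1|\ge\frac12$, we have $|\zeta_M(z)|\le C|z|+M$. Thus $|Z(z,\nu)|\le n^C(1+|z|)^de^{\pi|\operatorname{Im}z|/12}$ there.

Move the contour to $\operatorname{Re}z=\frac12$. The new integral is $\mathcal O(n^CN^{1/2})$, which is $\mathcal O(n^{-d-1}\Lambda)$ when $C_0$ is large. The only pole crossed is $z=1$. Its residue is $2\Lambda\,\Pi(1/u,\nu)$, where for $l<d$

$$\Pi_l=\frac{(d-1)!}{(d-1-l)!}\,c_l,\qquad\frac{(z-1)^dZ(z,\nu)}{z\sin(\pi z/2)}=\sum_{l\ge0}c_l(\nu)(z-1)^l.\tag{C4}$$

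This proves b). Cauchy's estimate in each variable then gives

$$\big\|\nabla\widetilde F(\nu)/(2\Lambda)-\nabla\Pi(1/u,\nu)\big\|_\infty\le C/n\qquad\text{for }\|\nu-1\|_\infty\le\tfrac14.\tag{C5}$$

c) Let $\widetilde R=N^2\widetilde K(I+N^2\widetilde K)^{-1}$. The identity

$$\widetilde F(\nu)=\widetilde F(1)+\operatorname{tr}\log\big(I+\widetilde R^{1/2}(\nu-1)\widetilde R^{1/2}\big)$$

holds at real points of $\Omega$, and therefore throughout $\Omega$. Since $0\preceq\widetilde R\preceq I$, it implies $|\partial_{\mathbf i}\widetilde F(\nu)|\le2\partial_{\mathbf i}\widetilde F(1)$. The same argument applies to $F$, for which Lemma 8 gives

$$\partial_{\mathbf i}F(1)=\int_{\Delta_{\mathbf i}}R(\mathbf x,\mathbf x)\,d\mathbf x\le Cn^{-d}\Lambda.$$

Put $\nu_-=1-\frac12\mathbf 1_{\Delta_{\mathbf i}}$. Concavity and a) yield

$$\partial_{\mathbf i}\widetilde F(1)\le2\big(\widetilde F(1)-\widetilde F(\nu_-)\big)\le2\big(F(1)-F(\nu_-)\big)+Cn^{-d}\Lambda\le Cn^{-d}\Lambda.$$

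Since also $\widetilde F(1)\le C\Lambda$, we get $|\widetilde F|+\|\nabla\widetilde F\|_\infty\le C\Lambda$ on $\Omega$. By b) and (C5), $|\Pi(t,\nu)|+\|\nabla\Pi(t,\nu)\|_\infty\le C$ for all $0<t\le1/(C_0\log n)$.

If a polynomial of fixed degree is bounded by one on $(0,t_0]$, its $l$th coefficient has modulus at most $Ct_0^{-l}$. This proves c).

d) Write $n^{1-z}\zeta_M(z)=(z-1)^{-1}+c_*+\mathcal O(z-1)$, where $c_*$ depends on $n$. Only $J=\emptyset$ contributes to $c_0$, and only $|J|\le1$ contributes to $c_1$. We find $c_0=\int\sqrt\nu$ and

$$c_1=(dc_*-1)\int\sqrt\nu+\frac12\int\sqrt\nu\log\nu+n^{1-d}\sum_{p,\mathbf i}\operatorname{tr}B_{\{p\},\mathbf i}^{1/2}.$$

Note that $K_{\{p\}}=PG_pP$. At $\nu=1$, the derivative of $\operatorname{tr}B_{\{p\},\mathbf i}^{1/2}$ in direction $h$ is $\frac12\operatorname{tr}(h^{(\mathbf i)}K_{\{p\}}^{1/2})$. The formulas in d) follow with $\eta^{(n)}(\mathbf x)=\sum_p\eta_p^{(n)}(x_p)$, where

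$$\eta_p^{(n)}\big|_{U_i}=c_*+n\operatorname{tr}\big(\mathbf 1_{U_i}K_{\{p\}}^{1/2}\big)=\lim_{z\downarrow1}\Big(n\operatorname{tr}\big(\mathbf 1_{U_i}\widetilde G_p^{z/2}\big)-\frac1{z-1}\Big).$$

For $s\in(\frac12,1]$, Lemma 6b gives $G_p^s-\widetilde G_p^s\preceq(\widetilde G_p+W)^s-\widetilde G_p^s$. The right side is positive and has trace at most $\operatorname{tr}W^s$. The same holds with $G_p$ and $\widetilde G_p$ exchanged, so

$$\big|\operatorname{tr}\mathbf 1_{U_i}(G_p^s-\widetilde G_p^s)\big|\le Cn^{-2d}.$$

By Lemma 7, $\eta_p^{(n)}$ is therefore within $Cn^{1-2d}$ of the cell averages of $\eta_p$. These averages converge to $\eta_p$ in $L^2$. □

### C.4 Optimization over designs

To treat Theorems 1 and 2 together, fix a real Lipschitz function $\phi$ and define

$$V^\phi(t)=\sup_\mu\Big\{\frac{F(\mu)}{2\Lambda}+t\int\phi\,d\mu\Big\},\qquad N=e^{1/t}.$$

The supremum is over probability measures on the cube. Constants may now depend on $\phi$. Let $\phi_n$ be the step function of its cell averages.

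**Lemma 11** *For each $n\ge4$ there is a holomorphic function $V_n$ on $|t|<c/\log n$, bounded by $C$, such that*

$$|V^\phi(t)-V_n(t)|\le Cn^{-1/2}\qquad\text{for }0<t<c/\log n.\tag{C6}$$

*For these $t$, a density $\nu\ge\frac12$ attains $V^\phi(t)$ to within $Cn^{-1/2}$. For fixed $n$, as $t\to0$,*

$$V_n(t)=\Pi(t,1)+t\int\phi+2t^2\operatorname{Var}\Big(\phi_n+\frac{d-1}2\eta^{(n)}\Big)+\mathcal O_n(t^3).\tag{C7}$$

*Proof* Put $\Phi(t,\nu)=\Pi(t,\nu)+t\int\phi\nu$, and write $f^\circ=f-\int f$. Then

$$\nabla\Phi(t,1+h)=\tfrac12-\tfrac14h+r(h)+Y(t,h),$$

where

$$r(h)=\tfrac12(1+h)^{-1/2}-\tfrac12+\tfrac14h,\qquad Y(t,h)=t\phi_n+\sum_{l\ge1}t^l\nabla\Pi_l(1+h).$$

For $h$ of mean zero, this gradient is constant exactly when

$$h=4\big(r(h)+Y(t,h)\big)^\circ.\tag{C8}$$

Choose an absolute $\epsilon_0\le\frac18$ such that $|r'|\le\frac1{32}$ on the complex disc of radius $\epsilon_0$. By Lemma 10c, $\|Y\|_\infty\le C|t|\log n$ when $\|h\|_\infty\le\frac14$ and $|t|\log n\le1$. Cauchy's estimate along complex lines shows that $Y$ is $C|t|\log n$-Lipschitz in the supremum norm on $\|h\|_\infty\le\epsilon_0$.

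Centering has norm at most two. Hence, for small $c$ and $|t|<c/\log n$, the right side of (C8) is a $\frac12$-contraction of the mean-zero ball $\|h\|_\infty\le\epsilon_0$ into itself. Its fixed point $h(t)$ is a uniform limit of holomorphic iterates. It is therefore holomorphic, and it is real for real $t$.

Set $V_n(t)=\Phi(t,1+h(t))$. This is bounded by Lemma 10c. With $\psi=\phi_n+\frac{d-1}2\eta^{(n)}$, equation (C8) gives $h(t)=4t\psi^\circ+\mathcal O_n(t^2)$. Therefore

$$V_n(t)-\Phi(t,1)=-\frac18\int h(t)^2+t\int\psi\,h(t)+\mathcal O_n(t^3)=2t^2\operatorname{Var}\psi+\mathcal O_n(t^3),$$

which is (C7).

Now take $t>0$, decrease $c$ so that $c\le1/C_0$, and put $\nu_*=1+h(t)$. The function $\widetilde F(\nu)/(2\Lambda)+t\int\phi\nu$ is concave on all nonnegative step functions. By (C5), its gradient at $\nu_*$ is uniformly within $C/n$ of a constant. So no step probability density improves on $\nu_*$ by more than $2C/n$.

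Every step probability density is at most $n^d$. By Lemma 10a and 10b, the supremum defining $V^\phi(t)$, restricted to such densities, is thus $V_n(t)+\mathcal O(1/n)$. The value at $\nu_*$ is also $V_n(t)+\mathcal O(1/n)$. Lemmas 8 and 9 remove the restriction at a cost of $Cn^{-1/2}$. □

### C.5 Proof of Theorems 1 and 2

Throughout this subsection, $n$ runs over powers of two.

**Uniform sampling.** By Lemma 10a and 10b,

$$|F(1)/(2\Lambda)-\Pi(t,1)|\le Cn^{-d}\qquad\text{for }0<t=1/u\le1/(C_0\log n).$$

Comparing the polynomials for $n$ and $2n$ shows that their $l$th coefficients differ by at most $Cn^{-d}\log^ln$. Hence $\Pi_l(1)$ converges to a limit $b_l$, with an error of the same order. By Lemma 10d, $b_0=1$ and $b_1=(d-1)(\int\eta-1)$.

Choosing the largest $n\le N^{1/C_0}$ gives $F(1)/(2\Lambda)=\sum_{l<d}b_lu^{-l}+\mathcal O(N^{-c})$. Lemma 8 and (A1) now prove Theorem 2a.

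**Expansion of $V^\phi$.** Fix $L$, on which constants may now depend. Write $V_n(t)=\sum_lv_{n,l}t^l$ and put $t_n=n^{-1/(2L)}$, so that $n^{-1/2}=t_n^L$. For large $n$, for $n'\in\{n,2n\}$ and for $0<t\le t_n$, Cauchy's estimates and (C6) give

$$\Big|V^\phi(t)-\sum_{l<L}v_{n',l}t^l\Big|\le Ct_n^L\log^Ln.$$

Subtracting the two estimates and bounding the coefficients of the resulting polynomial yields

$$|v_{n,l}-v_{2n,l}|\le Ct_n^{L-l}\log^Ln\qquad(l<L).$$

These bounds are summable over powers of two. So $v_l=\lim_nv_{n,l}$ exists, and $|v_{n,l}-v_l|$ satisfies the same bound. The limit does not depend on $L$.

For small $t$, choose $n$ with $t_{2n}<t\le t_n$. Then

$$V^\phi(t)=\sum_{l<L}v_lt^l+\mathcal O\big(t^L\log^L(1/t)\big).$$

Applying this with $L+1$ in place of $L$ improves the remainder to $\mathcal O(t^L)$. By (C7) and Lemma 10d,

$$v_0=1,\qquad v_1=b_1+\int\phi,\qquad v_2=b_2+2\operatorname{Var}\Big(\phi+\frac{d-1}2\eta\Big).\tag{C9}$$

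**Return to finite designs.** By (A1), $\gamma(T)\le\Lambda V^0(1/u)+\mathcal O(u^{d+1})$. Conversely, apply Lemma 11 with $\phi=0$ and with $n$ of the order of a small fixed power of $N$. Sample from the density it provides and use Lemma 8. Together, the two bounds give

$$\gamma(T)/\Lambda=V^0(1/u)+\mathcal O(N^{-c}).$$

This proves Theorem 1, and (C9) gives the identities in Theorem 2b. By Lemma 7, each $\eta_p$ is essentially unbounded. Hence $\operatorname{Var}\eta=\sum_p\operatorname{Var}\eta_p>0$.

**Near-optimal designs.** Under the assumption of Theorem 2c, $F(\mu_{A_T})/(2\Lambda)\ge V^0(t)-o(t^2)$ with $t=1/u$. For any fixed real $s$, the definition of $V^{s\phi}$ gives

$$st\int\phi\,d\mu_{A_T}\le V^{s\phi}(t)-V^0(t)+o(t^2).$$

By (C9), this becomes

$$s\,u\Big(\int\phi\,d\mu_{A_T}-\int\phi\Big)\le2s(d-1)\operatorname{Cov}(\phi,\eta)+2s^2\operatorname{Var}\phi+o(1).$$

Divide by $s$, let $T\to\infty$, and then let $s\to0$ from each side. This proves Theorem 2c. □

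### C.6 Proof of Propositions 3–5

**Proposition 3.** Put $H=\lambda k_h+1-\lambda$. The composite kernel equals $Hk_{\rm c}+Hk_{\rm g}+(1-\lambda)k_h$. The last term has finite rank and contributes $\mathcal O(\log T)$. The middle term contributes $\mathcal O(\log^{d+1}T)$, because $H\preceq CI$ as a matrix on $\mathcal H$.

The kernel $Hk_{\rm c}$ is invariant under cyclic shifts of each categorical coordinate. By concavity, it suffices to consider measures $\mathrm{Unif}(\mathcal H)\otimes\mu$. Displaying the parameter $N$ as a subscript, the log-determinant of such a measure is

$$\sum_mF_{\sqrt{\theta_m}N}(\mu)=\sum_mF_{r_m\rho N}(\mu).$$

The estimates in Lemmas 8–10 apply to each summand, and the density in Lemma 9 is the same for all of them. In the sampling argument, the analogue of $R(\mathbf x,\mathbf x)$ does not depend on $\mathbf h$, by symmetry. It therefore equals its average over $\mathbf h$, which is the sum of the corresponding quantities over $m$ and is $\mathcal O(\Lambda)$.

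With $\rho N$ in place of $N$, the integrand in (C3) is multiplied by

$$\sum_mr_m^z=1+(z-1)\sum_mr_m\log r_m+\cdots,$$

an entire function that is bounded on vertical strips. In (C4), this leaves $c_0$ unchanged and adds $c_0\sum_mr_m\log r_m$ to $c_1$. In particular, $\nabla\Pi_1(1)$ changes only by a constant, which the centering in (C8) removes. Sections C.4 and C.5 now give the expansion and its first coefficient. □

**Proposition 4.** Rescaling an axis-parallel cube $B$ to the unit cube multiplies $\kappa$ by its volume $|B|$. Theorem 1 therefore gives $\gamma_B(T)\sim\sqrt{|B|}\,\Lambda$. It also gives $\gamma_B(T')\le(\sqrt{|B|T'/T}+o(1))\Lambda$ uniformly in $T'\le T$.

Information gain is subadditive over subsets of a design. For a finite union $U$ of grid cubes, Cauchy–Schwarz then gives $\gamma_U(T)\le(\sqrt{|U|}+o(1))\Lambda$.

For the converse, enclose $U$ in a cube $B$ aligned with the grid. Fix $\epsilon\in(0,1)$, and take a design in $B$ of size $T'=\lfloor(1-\epsilon)T|B|/|U|\rfloor$ whose information gain is within one of the optimum. By Theorem 2c these designs equidistribute, so eventually at most $T$ of their points lie in $U$. By the upper bound, the remaining points carry information at most $(1-|U|/|B|+o(1))\gamma_B(T')$. Subadditivity yields

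$$\gamma_U(T)\ge\big(|U|/|B|-o(1)\big)\gamma_B(T')=\big(\sqrt{(1-\epsilon)|U|}-o(1)\big)\Lambda.$$

Let $\epsilon\to0$, and approximate $\mathcal X$ from inside and outside by such unions. □

**Proposition 5.** Under the stated assumptions, Theorem 1 of [1] bounds the cumulative regret by $\sqrt{8T\beta_T\gamma_{\mathcal D}(T)/\log(1+\sigma^{-2})}$ for all $T$, with probability at least $1-\delta$. Here $\gamma_{\mathcal D}(T)$ is the maximum information gain on $\mathcal D$, with repeated points allowed. By continuity of the kernel, $\gamma_{\mathcal D}(T)\le\gamma(T)$. Theorem 1 gives $\gamma(T)=\mathcal O(\sqrt T\log^{d-1}T)$, and the bound follows. □
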